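# Distributed Resource Allocation Over Dynamic Networks at Almost the Speed of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the demand at one node of a network changes, other nodes must take up the change without exceeding their capacities or oversupplying. We determine, up to a subpolynomial factor, how fast this can be done when the links change arbitrarily. Suppose that any $s$ nodes have enough spare capacity and that the network is connected over windows of $B$ steps. We give a deterministic distributed method that keeps the supply between $1-\varepsilon$ and $1$ times the demand change at every step, and finishes in $Bs^{1+o(1)}/\varepsilon$ steps. This bound does not depend on the size or the degrees of the network. Every method needs $\Omega(Bs)$ steps in the worst case, and consensus-based sharing can need $\Omega(s^2)$. For random demands and a fixed imbalance tolerance, we obtain the nearly optimal size-independent rate $k^{-1+o(1)}$ in place of the diffusive rate $k^{-1/2}$.

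## I. Introduction

Consider $n$ nodes that must jointly solve

$$
\mathsf P:\qquad \text{minimize }\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad x_i\in\mathcal X_i,\qquad \sum_{i=1}^n(x_i-b_i)=0 .
$$

The convex cost $f_i:\mathbb R\to\mathbb R$, the closed interval $\mathcal X_i$ and the demand $b_i$ belong to node $i$. Communication takes place over undirected graphs $\mathcal G(0),\mathcal G(1),\dots$ that are not known in advance. In economic dispatch, $x_i$ is the output of a generator and the coupling constraint is the balance of supply and load.

Doan and Beck [1] argued that a method for $\mathsf P$ must cope with demands that are uncertain and change over time. Their method meets the expected demand asymptotically, at a rate that deteriorates with $n$. We ask how quickly the network can meet the demand that actually occurs. If a change is small enough for $s$ nodes to absorb, the response time should depend on $s$ rather than on $n$.

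News of the change reaches $s$ nodes in $O(Bs)$ steps, but acting on the news is difficult. A node that hears it cannot tell how many others have heard it, so it does not know how much to contribute. The origin cannot simply assign contributions either, because a node it has just heard from may be unreachable for the next $\Omega(nB)$ steps. Averaging between neighbors avoids both difficulties, but it can take order $s^2$ steps. We show that the time needed to spread the news is nonetheless almost sufficient.

### A. Related work

Center-free methods [2]–[4] preserve balance by trading between neighbors. Doan and Olshevsky [5] proved a convergence time quadratic in $n$ on dynamic networks, and asked for faster convergence and for local constraints. Dual and primal-dual methods [1], [6], [7] allow local constraints but enforce balance only in the limit. Doan [8] treats time-varying problems with feasibility at every step, using a consensus iteration. Consensus can be accelerated on fixed graphs [9] and on slowly varying ones [10]. On arbitrary dynamic graphs one can flood all the data in $O(nB)$ steps [11]. To our knowledge, no earlier method for arbitrary dynamic graphs stays nearly balanced and has a response time that is independent of $n$ and subquadratic in $s$.

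Our method borrows several ideas. Controlling a global resource through permits is due to Afek, Awerbuch, Plotkin and Saks [12]. Moving units from fuller to emptier buffers is standard in dynamic routing [13], and our offer-and-accept step follows [5]. Gradual commitment over an unreliable channel appears in work on coordinated attack [14] and in congestion control [15].

The analysis counts entries to and exits from the intersection of a forward and a backward reachable set. Bastide et al. [16] use this device for temporal exploration, for which Meintrup [17] has obtained nearly tight bounds. An explorer knows the future graphs and needs no acknowledgments. Here the future is unknown, and we must find many pairs of nodes that reach each other *repeatedly*.

### B. Contribution of this work

- We give a method that absorbs a demand change in $Bs^{1+o(1)}/\varepsilon$ steps, for arbitrary convex costs and local constraints. It never oversupplies, and its relative shortfall never exceeds $\varepsilon$, even if the network disconnects. For fixed $\varepsilon$, its worst-case time is optimal up to a factor $s^{o(1)}$ for every profile of capacities.
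- For smooth costs and random demands, we obtain the rate $k^{-1+o(1)}$ at fixed $\varepsilon$. If the squared imbalance is charged as a cost instead, the rate is $k^{-2/3+o(1)}$. For demands that keep drifting, the combined loss per node is $n^{1/3+o(1)}$, whereas consensus-based sharing can lose $\Omega(n^{1/2})$.

Section II presents the method and Section III applies it to uncertain demands. Section IV gives lower bounds, and Section V concludes. The remaining proofs are in the Appendix.

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2. Step $k$ uses $\mathcal G(k)$ and leads from time $k$ to time $k+1$. For a sufficiently large absolute constant $c_0$, put

$$
M(x)=\exp\!\big(c_0(\log x)^{2/3}\log\log x\big)\quad (x\ge4),\qquad M(x)=M(4)\quad(x<4).
$$

Thus $M$ is nondecreasing, $M\ge2$, and $M(x)=x^{o(1)}$.

**Remark 1.** Nodes have identifiers and a common clock. As in [5], a step consists of a broadcast to neighbors, an offer and a reply. A broadcast in Algorithm 1 carries $O(s^2\log s)$ entries. Our subject is response time, and we do not optimize message length.

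## II. Distributed Permit Methods

We first consider a unit increase in demand at one node $o$, the *source*. Decreases are symmetric. Node $i\ne o$ can supply a share $z_i\in[0,c_i]$, where only node $i$ knows $c_i$. The source covers the part $z_o$ that has not yet been placed, for instance from storage. The goal is to bring $z_o$ to zero.

**Assumption 1.** In each *block* of steps $jB,\dots,(j+1)B-1$, $j\ge0$, the union of the graphs is connected.

**Assumption 2.** The nodes other than $o$ have total capacity greater than $1$, and so does every set of $s$ of them. Here $s\ge4$ is a power of two.

The nodes know $B$, $s$ and a tolerance $\varepsilon\in(0,1/2]$. They need not know $n$.

### A. Main Algorithm

A node raises its share only when a neighbor pays it in *permits*. One permit is worth $\tau=\varepsilon/(3s)$ units of resource. The source issues the permits, and lowers its own share as reports of the payments reach it. Losing a permit therefore loses no resource, which allows permits to travel over routes that may break. The imbalance is governed by the unreported payments, and we will show that these never exceed $2s$ permits.

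The parameters are

$$
\begin{gathered}
h=\log s,\quad m=\lceil h^{1/3}\rceil,\quad q=\lceil (h+1)/m\rceil,\quad \delta=\tfrac18(4h+8)^{-m},\quad \eta=\delta/8,\\
w=\text{the least power of two that is at least }17\delta^{-3},\quad L=2^{q+4}w,\quad \mu_j=L(512w)^j,\\
\nu=2+\log(\mu_m s),\quad a=\frac{\delta^2}{256\nu},\quad \kappa=a\,2^{-1/\delta^2}.
\end{gathered}\tag{1}
$$

An *epoch* is a time interval $[jB2^e,(j+1)B2^e]$ with integers $j,e\ge0$ and $2^e\le\mu_ms$. There are $\nu-1$ epoch lengths. The shortest epochs are the blocks. Any two epochs are nested or have no step in common.

Node $i$ holds a stock $g_i$ of permits, called its *level*. It also records the total resource $d_i$ that it has paid others to supply. The source is *active* from the start, and its level is kept at $1$. Any other node is *inactive*, with level $0$, until a payment fills its capacity. From then on it is active and relays permits.

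Every node keeps a table with the newest copy it has received of each posted variable. A hat denotes such a copy. Let $\hat D$ be the sum of the source's copies of the $d_i$. The source sets

$$
z_o=\max\{0,\,1-\varepsilon-\hat D\},\tag{2}
$$

and is *on* while $z_o>0$. A node is *enabled* if it is active, except that the source is enabled only while it is on.

An ordered pair $(u,v)$ is *eligible* in an epoch if, at the start of the epoch, $u$ is enabled, $v$ is active and $g_u-g_v>\delta$. For that epoch, $v$ maintains a request $R_{uv}$ and $u$ maintains a pledge $P_{uv}$, both initially zero. The posted variables are the nonzero $d_i$, the requests and pledges of the current epochs, and the levels of enabled nodes at the start of those epochs.

> **Algorithm 1: Distributed Permit Method**
>
> **1. Initialize:** Set $g_o=1$, all $d_i=0$, and $g_i=z_i=0$ for $i\ne o$.
>
> **2. Iteration:** In step $k\ge0$:
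>
> (a) Neighbors exchange their levels and tables as of time $k$.
>
> (b) Each enabled $u$ that has a neighbor $v$ with $g_u-g_v>\delta$ offers $a$ permits to one such neighbor. Each node that receives offers accepts one of them.
>
> (c) Separately for each current epoch:
> - If $\sum_u\hat P_{uv}<a$, node $v$ sets $R_{uv}=(1+\eta)\hat P_{uv}+\kappa$ for every pair $(u,v)$ that it knows to be eligible.
> - If $\sum_vP_{uv}<a$, node $u$ sets $P_{uv}=\hat R_{uv}$ for every $v$.
>
> (d) For each accepted offer from $u$ to $v$, node $u$ is debited $a$ permits. If $v$ is active, it is credited $a$ permits. Otherwise $z_v$ and $d_u$ both increase by $\min\{a\tau,\,c_v-z_v\}$, and $v$ becomes active at time $k+1$ if now $z_v=c_v$.
>
> (e) For each epoch ending at time $k+1$ and each of its eligible pairs, $u$ is debited $P_{uv}$ and $v$ is credited $\hat P_{uv}$.

A *transfer* is an accepted offer or an eligible pair of an epoch. It has a sender, a receiver and an interval, and it is settled at the end of that interval. There are $\nu$ *kinds* of transfers: offers, and one kind for each epoch length. A transfer to an inactive node is a *payment*.

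### B. Convergence Analysis

**Theorem 1.** *Let Assumption 2 hold, and let $\mathbf z(k)$ be generated by Algorithm 1.*

*(a) For every graph sequence and every $k\ge0$,*

$$
0\le z_i(k)\le c_i\quad(i\ne o),\qquad 1-\varepsilon\le\sum_{i=1}^nz_i(k)\le1 .
$$

*(b) If Assumption 1 also holds, then $z_o(k)=0$ for all $k\ge BsM(s)/\varepsilon$.*

The method is deterministic, so the graphs may be chosen with full knowledge of its state. Part (a) rests on the following invariants, in which $D=\sum_id_i=\sum_{i\ne o}z_i$.

**Lemma 1.** *Under Assumption 2, the following hold at all times.*

1. *At most $s$ nodes are active, and some node is inactive.*
2. *Among the transfers of one kind and one interval, those with a given sender have total debit at most $2a$, and so do those with a given receiver. Also $\hat P_{uv}\le P_{uv}\le(1+\eta)\hat P_{uv}+\kappa$.*
3. *Every level lies in $[0,1]$.*
4. *$0\le D-\hat D\le2s\tau$ and $D\le1$.*

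Part (b) rests on the fact that no graph sequence can keep the permits from moving. Let $\Lambda(T)$ be the total debit of all transfers settled by time $T$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. If $T$ is a multiple of $B\mu_ms$ and the source is on at time $T$, then*

$$
\Lambda(T)\ge\frac{aT}{4B\mu_mL}.
$$

Lemma 2 is the main technical step. If levels rarely change and neighbors have similar levels, its proof finds a time scale on which many nodes with different levels reach each other $w$ times. Their requests and pledges then grow from $\kappa$ to $a$. Because this growth is slow, a broken route wastes only an $\eta$ fraction of what it has carried, plus $\kappa$.

To apply Theorem 1 to $\mathsf P$, write

$$
\mathcal L_{\mathbf b}(\mathbf x,\lambda)=\sum_if_i(x_i)+\lambda\sum_i(x_i-b_i),
$$

and let $f^*(\mathbf b)$ be the optimal value. Start from a saddle point $(\mathbf x^*,\lambda^*)$ for $\mathbf b$. Let $\mathbf b'$ be obtained by raising $b_o$ by $\Delta>0$. Given a price premium $\theta\ge0$, let $c_i$ be the largest $c\in[0,1]$ with

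$$
x_i^*+\Delta c\in\mathcal X_i,\qquad f_i(x_i^*+\Delta c)-f_i(x_i^*)+\lambda^*\Delta c\le\theta\Delta c .\tag{3}
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with these capacities, and set $\mathbf x(k)=\mathbf x^*+\Delta\mathbf z(k)$. At all times, $x_i(k)\in\mathcal X_i$ for $i\neq o$ and*

$$
-\varepsilon\Delta\le\sum_i(x_i(k)-b_i')\le0 .
$$

*For $k\ge BsM(s)/\varepsilon$, all local constraints hold and*

$$
\mathcal L_{\mathbf b'}(\mathbf x(k),\lambda^*)\le f^*(\mathbf b')+\theta\Delta .
$$

## III. Distributed Permit Methods Under Uncertainty

We now let the demands change randomly at all nodes. In [1] the target is the mean demand. Here each node observes its own realized demand, and the target is the realized total.

In this section $n\ge4$ and $\mathcal X_i=\mathbb R$. Each $f_i$ is strongly convex with an $H$-Lipschitz derivative. Strong convexity only ensures a unique saddle point and does not enter the bounds. After doubling $B$, we may suppose that any $B$ consecutive graphs have a connected union, so Algorithm 1 can start at any time.

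### A. Main Algorithm

> **Algorithm 2: Sharing Uncertain Demands**
>
> **1. Initialize:** Each node $j$ observes its demand change $\xi_j$. For every power of two $s\in[4,n]$, it starts a copy of Algorithm 1 with source $j$ and capacities $c_i=2/s$. It posts $\xi_j$ in each copy.
>
> **2. Iteration:** At time $k$, let $s$ be the largest of these values with $BsM(s)/\varepsilon\le k$. Let $S_{ij}(k)$ be the share of node $i$ in the copy with source $j$ and parameter $s$. If there is no such $s$, let $\mathbf S(k)$ be the identity matrix. Node $i$ raises its nominal allocation by $\sum_jS_{ij}(k)\xi_j$.

### B. Convergence Analysis

Suppose first that $(\mathbf x^*,\lambda^*)$ solves $\mathsf P$ for a forecast $\mathbf b$, and that the realized demand is $\mathbf b'=\mathbf b+\boldsymbol\xi$. Set $\mathbf x(k)=\mathbf x^*+\mathbf S(k)\boldsymbol\xi$. We measure the excess cost and the imbalance by

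$$
\Gamma(k)=\mathcal L_{\mathbf b'}(\mathbf x(k),\lambda^*)-f^*(\mathbf b'),\qquad u(k)=\sum_i(x_i(k)-b_i').\tag{4}
$$

**Theorem 2.** *Let the graph sequence be fixed and satisfy Assumption 1. Let the $\xi_j$ be uncorrelated, with mean zero and variance at most $\sigma^2$. Then, for $k\ge1$,*

$$
\frac{\mathbb E[\Gamma(k)]}n\le2H\sigma^2\Big(\frac1n+\frac{B\,M(k/B)}{\varepsilon k}\Big),\qquad \frac{\mathbb E[u(k)^2]}n\le\varepsilon^2\sigma^2 .
$$

For a given time $k\ge8B$, the choice $\varepsilon=(B/k)^{1/3}$ bounds $\mathbb E[\Gamma(k)+u(k)^2]/n$ by

$$
O\Big((H+1)\sigma^2\big(n^{-1}+(B/k)^{2/3}M(k/B)\big)\Big).
$$

Next let the demands drift, so that $\mathbf b(k)=\mathbf b(k-1)+\boldsymbol\xi(k)$. By flooding, all nodes know the costs and $\mathbf b(k-nB)$ at time $k\ge nB$. They can therefore compute the saddle point $(\mathbf x^*,\lambda^*)$ for that earlier demand. The later changes are shared by Algorithm 2:

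$$
\mathbf x(k)=\mathbf x^*+\sum_{t=0}^{nB-1}\mathbf S^{k-t}(t)\,\boldsymbol\xi(k-t).\tag{5}
$$

Here $\mathbf S^{k-t}(t)$ is the matrix after $t$ steps of a run started at time $k-t$ with tolerance $\varepsilon_t=\min\{1/2,(B/t)^{1/3}\}$. Define $\Gamma(k)$ and $u(k)$ by (4) with $\mathbf b'=\mathbf b(k)$.

**Theorem 3.** *Let the graph sequence be fixed and satisfy Assumption 1. Let the $\xi_j(k)$ be uncorrelated across nodes and times, with mean zero and variance at most $\sigma^2$. Then, for all $k\ge nB$,*

$$
\frac{\mathbb E[\Gamma(k)+u(k)^2]}n=O\big((H+1)\sigma^2B\,n^{1/3}M(n)\big).
$$

## IV. Case Studies

### A. Limits on every method

Consider a path that is present only in the last step of each block. A step has three exchanges, so in $k$ steps information travels at most $3k/B$ hops.

**Proposition 1.**

*(a) Let $s$ be the least value allowed by Assumption 2. Consider any method in which a node supplies nothing before it hears of the change. On some such path, the method needs at least $Bs/18$ steps to reach $z_o=0$ with $0\le z_i\le c_i$ and $\sum_iz_i\ge1/2$.*

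*(b) Let $f_i(x)=x^2$ and $\mathbf b=\mathbf 0$. Let the $\xi_j$ be independent, with mean zero and variance $\sigma^2$. On any such path, every method with $\mathbb E[u(k)^2]\le n\sigma^2/4$ has*

$$
\frac{\mathbb E[\Gamma(k)]}n\ge\sigma^2\Big(\frac1{4(6k/B+1)}-\frac1n\Big).
$$

*Proof.* (a) The case $s=4$ is immediate. Otherwise some $s/2$ nodes other than $o$ have total capacity at most $1$. The $\lfloor s/6\rfloor$ of them with the smallest capacities have total capacity at most $1/3$. Put $o$ at one end of the path and these nodes next. The news must then travel more than $s/6$ hops.

(b) Let $S_{ij}=\mathbb E[x_i(k)\xi_j]/\sigma^2$ and $\beta_j=\sum_iS_{ij}$. By independence, each column of $\mathbf S$ has at most $6k/B+1$ nonzero entries. Bessel's inequality gives $\sigma^2\sum_j(1-\beta_j)^2\le\mathbb E[u(k)^2]$. The triangle inequality then gives $\sum_j\beta_j^2\ge n/4$. By Bessel's inequality and Cauchy–Schwarz,

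$$
\mathbb E\|\mathbf x(k)\|^2\ge\sigma^2\sum_{i,j}S_{ij}^2\ge\frac{n\sigma^2}{4(6k/B+1)} .
$$

Finally, $\lambda^*=0$ and $\mathbb E[f^*(\boldsymbol\xi)]=\sigma^2$. ∎

For fixed $\varepsilon$, the exponent of $s$ in Theorem 1 and the exponent of $k$ in Theorem 2 are therefore optimal.

### B. Consensus-based sharing

For $f_i(x)=x^2$, the center-free method is linear averaging. Take a fixed ring with the lazy Metropolis weights used in [1]. The shares of a unit change then follow a lazy random walk, whose displacement after $k$ steps has variance $k/2$. By Chebyshev's inequality, at least half of the change remains on at most $2\sqrt k+1$ nodes. Hence

$$
\max_iz_i(k)\ge\frac1{2(2\sqrt k+1)},\qquad \sum_iz_i(k)^2\ge\frac1{4(2\sqrt k+1)} .
$$

Bringing all shares below $2/s$ thus takes $\Omega(s^2)$ steps. In the setting of Theorem 2, the excess cost per node is $\Omega(\sigma^2k^{-1/2})$ until $k$ is of order $n^2$. If these weights are used in (5), summing over $t<n$ gives an excess cost per node of $\Omega(\sigma^2n^{1/2})$.

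## V. Concluding Remarks

With any fixed tolerance for imbalance, a dynamic network can absorb a demand change almost as fast as it can announce it. The response time is set by the number of nodes needed, whatever the size of the network, and the balance guarantee survives arbitrary link failures.

The result identifies what is possible, but its constants and messages are too large for direct use. We have not shown that the factors $M(s)$ and $1/\varepsilon$ are necessary, nor that the exponents $2/3$ and $1/3$ in Section III are optimal.

## References

[1] T. T. Doan and C. L. Beck, "Distributed resource allocation over dynamic networks with uncertainty," arXiv:1708.03543.

[2] Y. C. Ho, L. Servi, and R. Suri, "A class of center-free resource allocation algorithms," *Large Scale Systems*, 1980.

[3] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, 2006.

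[4] H. Lakshmanan and D. P. de Farias, "Decentralized resource allocation in dynamic networks of agents," *SIAM J. Optim.*, 2008.

[5] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," arXiv:1507.07850.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Improved convergence rates for distributed resource allocation," arXiv:1706.05441.

[7] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422.

[8] T. T. Doan, "Distributed time-varying resource allocation in open networks," arXiv:2611.31560.

[9] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, 2017.

[10] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824.

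[11] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," *STOC*, 2010.

[12] Y. Afek, B. Awerbuch, S. Plotkin, and M. Saks, "Local management of a global resource in a communication network," *J. ACM*, 1996.

[13] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," *STOC*, 1994.

[14] G. Varghese and N. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Information and Computation*, 1996.

[15] V. Jacobson, "Congestion avoidance and control," *SIGCOMM*, 1988.

[16] P. Bastide, C. Groenland, L. Michel, C. Rambaud, and P. Smolarova, "Improved exploration of temporal graphs," arXiv:2511.22604.

[17] J. Meintrup, "Nearly tight bounds for temporal exploration," arXiv:2612.34952.

## Appendix

### A. Preliminaries and Notations

The parameters (1) satisfy

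$$
2a\nu\le\delta,\qquad 128\,s^2\mu_mL\,\kappa\le\delta a,\qquad (1+\eta)a+s\kappa\le2a .\tag{6}
$$

The first inequality is immediate, and the third follows from the second. For the second, put $X=1/\delta\ge2048$. Then $512w\le X^6$ and $L\le2sX^6$, so

$$
\log(128s^2\mu_mL/\delta)\le9+4h+(6m+13)\log X\le X^2 .
$$

Write $(u,k)\rightsquigarrow(v,k')$ if one can travel from $u$ at time $k$ to $v$ at time $k'$, in each step either waiting or crossing one current edge. Posted variables propagate along every such route.

For an epoch $J=[k_0,k_1]$, let $|J|=k_1-k_0$. Write $u\leftrightarrow_Jv$ if $(u,k_0)\rightsquigarrow(v,k_1)$ and $(v,k_0)\rightsquigarrow(u,k_1)$. This holds whenever $u$ and $v$ are adjacent in a step of $J$, and it is preserved when $J$ is enlarged. For $t\in J$, define

$$
Z_J^u(t)=\{v:\ (u,k_0)\rightsquigarrow(v,t)\rightsquigarrow(u,k_1)\}.
$$

This set contains $u$, and each of its members satisfies $v\leftrightarrow_Ju$.

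For $v\leftrightarrow_Ju$, let $\alpha(v)$ be the first time in $J$ with $(u,k_0)\rightsquigarrow(v,\alpha(v))$. Let $\omega(v)$ be the last time in $J$ with $(v,\omega(v))\rightsquigarrow(u,k_1)$. Then $v\in Z_J^u(t)$ exactly when $\alpha(v)\le t\le\omega(v)$. We call $\alpha(v)-1$ and $\omega(v)$ the *critical steps* of $v$ for $(u,J)$. Membership of $v$ in $Z_J^u$ can change only in these steps.

**Lemma 3.** *Let $I\subseteq J$ be epochs. Suppose that $p\in Z_J^u(t)$ for all $t\in I$ and that $v\leftrightarrow_Ip$. Then $v\leftrightarrow_Ju$. If $I$ contains no critical step of $v$ for $(u,J)$, then $v\in Z_J^u(t)$ for all $t\in I$.*

*Proof.* Let $I=[t_0,t_1]$. Routes through $p$ show that $v\leftrightarrow_Ju$, with $\alpha(v)\le t_1$ and $\omega(v)\ge t_0$. If neither critical step lies in $\{t_0,\dots,t_1-1\}$, then $\alpha(v)\le t_0$ and $\omega(v)\ge t_1$. ∎

### B. Proofs of Results in Section II

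**Proof of Lemma 1.** All four items hold at time $0$. Let $K\ge1$, and suppose that they hold before time $K$. We prove items 2, 3, 4 and 1 at time $K$, in this order.

*Item 2.* The claim is clear for offers. Within an epoch, requests and pledges never decrease, and the update rules preserve

$$
\hat P_{uv}\le P_{uv}\le\hat R_{uv}\le R_{uv}\le(1+\eta)\hat P_{uv}+\kappa .
$$

A node has at most $s$ eligible partners. Node $v$ updates only when $\sum_u\hat P_{uv}<a$, so (6) gives $\sum_uP_{uv}\le\sum_uR_{uv}\le2a$. Node $u$ updates in step $k$ only when $\sum_vP_{uv}(k)<a$. In that case

$$
P_{uv}(k+1)\le R_{uv}(k)\le(1+\eta)P_{uv}(k)+\kappa,
$$

so $\sum_vP_{uv}\le2a$ as well. In particular, no transfer has a credit larger than its debit.

*Item 3.* Fix $v\neq o$. A sender has level above $\delta$ at the start of its transfer. If $g_v$ never exceeded $\delta$ before time $K$, then $v$ has never been debited. Otherwise let $k<K$ be the last time at which $g_v(k)>\delta$. All debits of $v$ settled in $(k,K]$ belong to intervals that contain step $k$. There is one such interval of each kind, so $g_v(K)\ge\delta-2a\nu\ge0$.

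Similarly, a receiver has level below $1-\delta$ at the start of its transfer. Considering the last time before $K$ at which $g_v<1-\delta$ gives $g_v(K)\le1-\delta+2a\nu\le1$.

*Item 4.* Clearly $\hat D\le D$. Call $v$ *cut off* at time $k\le K$ if $(v,k)\rightsquigarrow(o,K)$ fails. A node that is cut off remains so. The source is never cut off, and every other node is cut off at time $K$.

Let $F$ consist of the nodes other than $o$ that are active at time $K-1$. For $v\in F$, let $k_v\ge1$ be the first positive time at which $v$ is cut off. Call a debit or credit of $v$ *late* if it is settled at a time in $[k_v,K]$. By item 3,

$$
\text{late debits}-\text{late credits}=\sum_{v\in F}\big(g_v(k_v-1)-g_v(K)\big)\le s .\tag{7}
$$

Every payment that is not reported to the source by time $K$ has a late debit and no credit.

Consider a positive late credit to $v$ in a transfer from $u$ with interval $[t_0,t_1]$. We have $(v,t_0)\rightsquigarrow(u,t_1)$, either along the edge of the offer or along the route of a request. If $k_v\le t_0$, it follows that $u$ is cut off at time $t_1$. Then $u\in F$, and the debit of this transfer is late and at least as large as the credit. The remaining late credits have $t_0<k_v\le t_1$. For each $v$ they total at most $2a\nu\le1$.

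By (7), the unreported payments therefore use at most $2s$ permits. Hence $D(K)-\hat D(K)\le2s\tau$.

Now let $k\le K$ be the last time at which the source is on. Then $D(k)\le1-\varepsilon+2s\tau$. Later payments are funded by the at most $s-1$ permits held by other nodes at time $k$, and by at most $2a\nu\le1$ further permits from the source. Thus $D(K)\le1-\varepsilon+3s\tau=1$.

*Item 1.* Every active $i\ne o$ has $z_i=c_i$, so these nodes have total capacity at most $1$. By Assumption 2, there are fewer than $s$ of them, and they do not include all nodes other than $o$. ∎

We turn to Lemma 2. Fix $T$ as in that lemma, and consider only epochs in $[0,T]$. Since $\hat D$ never decreases, the source is on throughout. Call a node *busy* in an epoch if its total debit or its total credit, over the eligible pairs of that epoch, is at least $a$.

**Lemma 4.** *Let $(u,v)$ be eligible in an epoch $I$. Suppose that $u\leftrightarrow_Wv$ for $w$ epochs $W\subseteq I$, no two of which share a step. Then $u$ or $v$ is busy in $I$.*

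*Proof.* Otherwise both update rules in (c) apply in every step of $I$. Order the epochs $W$ in time. After the first, $v$ knows that the pair is eligible, so $R_{uv}\ge\kappa$. After the second, $P_{uv}\ge\kappa$. Every two further epochs multiply this lower bound by $1+\eta$. At the end of $I$,

$$
P_{uv}\ge(1+\eta)^{w/2-1}\kappa\ge2^{\eta(w/2-1)}\kappa\ge2^{1/\delta^2}\kappa=a .
$$

Then $u$ is busy, a contradiction. ∎

Define rounded levels $G_v$ as follows. Set $G_v(0)=g_v(0)$. If $|g_v(k+1)-G_v(k)|>\delta$, set $G_v(k+1)=g_v(k+1)$ and say that $v$ *jumps* in step $k$. Otherwise set $G_v(k+1)=G_v(k)$. Thus $|G_v-g_v|\le\delta$, the source has $G_o=1$, and inactive nodes have $G_v=0$.

Call step $k$ *steep* if some edge $(u,v)$ of $\mathcal G(k)$ has $|G_u(k)-G_v(k)|>3\delta$. For an epoch $J$, define its *activity* by

$$
\mathcal A(J)=\#\{\text{jumps in }J\}+\#\{\text{steep steps in }J\}+\#\{(v,I):I\subseteq J,\ v\text{ is busy in }I\}.
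$$

The activity of $J$ is at least the sum of the activities of any sub-epochs that share no step.

Put $\rho_j=4\delta(4h+8)^j$, so that $\rho_m=1/2$. For a function $\phi:\mathbb R\to\mathbb R$, write $\phi_v(t)=\phi(G_v(t))$.

**Lemma 5.** *Let $0\le j\le m$, let $0<y\le s$ with $y<2^{qj}$, and let $J$ be an epoch of length $B\mu_jy$. Let $u$ be a node. Let $\phi$ be a 1-Lipschitz function such that $|\phi(x)|\le\rho_j$ implies $x\ge1/2$. Suppose that:*

*(i) the set $\mathcal N=\{v:\ v\leftrightarrow_Ju\text{ and }|\phi_v(t)|\le\rho_j\text{ for some }t\in J\}$ has at most $y$ members;*

*(ii) for at least half of the blocks of $J$, at the starting time $t$ of the block, some $v\in Z_J^u(t)$ has $|\phi_v(t)|\le3\delta$.*

*Then $\mathcal A(J)\ge y/L$.*

*Proof.* We use induction on $j$. By (ii), $\mathcal N$ is nonempty, so $y\ge1$. The case $j=0$ is therefore vacuous. Let $j\ge1$, and put

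$$
r=\frac{\rho_j}{h+2}=4\rho_{j-1}\ge16\delta .
$$

We may suppose that $J$ contains at most $y$ jumps, since otherwise we are done.

*Step 1: finding a stable group of nodes.* An *event* is a jump, or a critical step for $(u,J)$ of a member of $\mathcal N$. Each event belongs to the node concerned. There are at most $3y$ events in $J$.

Call an epoch $I\subseteq J$ *crowded* if it contains more than $12y|I|/|J|$ events. The maximal crowded epochs have total length at most $|J|/4$. So at least a quarter of the blocks satisfy (ii) and lie in no crowded epoch. Fix such a block, with starting time $t$, and put

$$
n_i=\#\{v\in Z_J^u(t):\ |\phi_v(t)|\le ir\},\qquad i=1,\dots,h+2 .
$$

Since $n_1\ge1$ and $n_{h+2}\le y\le2^h$, some $i\le h+1$ has $n_{i+1}\le2n_i$. Let $\ell$ be the power of two with $\ell\le n_i<2\ell$. Let $I\subseteq J$ be the epoch of length $B\mu_j\ell/32$ that contains the block. It is not crowded, so it contains at most $3\ell/8$ events.

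Let $U$ consist of the nodes counted by $n_i$ that have no event in $I$. Let $Q$ consist of the nodes counted by $n_{i+1}$, together with all nodes that have an event in $I$. Then

$$
|U|\ge\ell/2,\qquad |Q|\le5\ell .
$$

Each $p\in U$ stays in $Z_J^u$ throughout $I$, and $\phi_p$ is constant on $I$. Moreover,

$$
p\in U,\quad v\leftrightarrow_Ip,\quad |\phi_v(t')-\phi_p|\le r\text{ for some }t'\in I\quad\Longrightarrow\quad v\in Q .\tag{8}
$$

Indeed, Lemma 3 gives $v\leftrightarrow_Ju$, and $|\phi_v(t')|\le(i+1)r\le\rho_j$, so $v\in\mathcal N$. If $v$ has no event in $I$, then $\phi_v$ is constant on $I$, and Lemma 3 shows that $v$ is counted by $n_{i+1}$.

We will prove that

$$
\mathcal A(I)\ge\frac\ell L=\frac{32|I|}{B\mu_jL}.\tag{9}
$$

This suffices. The maximal epochs $I$ obtained in this way share no step and cover at least a quarter of $J$, so summing (9) gives $\mathcal A(J)\ge8y/L$.

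Suppose that (9) fails. Divide $I$ into $L$ equal epochs $W$, and put $y'=\ell/2^q=16w\ell/L$. Each $W$ has length $B\mu_{j-1}y'$, and so contains at least $16w\ell$ blocks. Also $y'\le s$ and $y'<2^{q(j-1)}$. For $p\in U$, define

$$
\psi^p(x)=|\phi(x)-\phi_p|-r/2 .
$$

This function is 1-Lipschitz. If $|\psi^p(x)|\le\rho_{j-1}$, then $|\phi(x)|\le(i+1)r\le\rho_j$, and hence $x\ge1/2$.

*Step 2: condition (ii) holds for every $(W,p,\psi^p)$.* Discard each block of $W$ that contains a jump, a steep step, or a critical step for $(p,W)$ of a member of $Q$. This discards at most $\ell/L+10\ell$ blocks, which is fewer than half.

In a remaining block, all rounded levels are constant, and $\phi$ differs by at most $3\delta$ across every edge. By Lemma 1, some node has rounded level $0$. Since $|\phi(0)|>\rho_j$, its value of $\phi$ differs from $\phi_p$ by more than $r$.

Take a path from $p$ to that node in the union of the graphs of the block. Stop at the first node $v$ with $|\phi_v-\phi_p|\ge r/2$. Then $|\psi_v^p|\le3\delta$, and every node up to $v$ has a value of $\phi$ within $r$ of $\phi_p$.

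Each of these nodes lies in $Z_W^p$ throughout the block. This is clear for $p$. If it holds for one node, Lemma 3 shows that the next node $v'$ satisfies $v'\leftrightarrow_Wp$. By (8), $v'\in Q$, so $v'$ has no critical step for $(p,W)$ in the block. Lemma 3 then places $v'$ in $Z_W^p$ throughout the block. In particular this holds for $v$, which proves (ii).

*Step 3: passing to a smaller scale, or finding repeated contacts.* For $p\in U$, let

$$
\mathcal N(p,W)=\{v:\ v\leftrightarrow_Wp\text{ and }|\psi_v^p(t')|\le\rho_{j-1}\text{ for some }t'\in W\}.
$$

By (8), this is a subset of $Q$. Call $W$ *thin* if $|\mathcal N(p,W)|\le y'$ for some $p\in U$. For a thin $W$, Step 2 and the induction hypothesis give $\mathcal A(W)\ge y'/L$. If at least half of the $W$ were thin, we would have $\mathcal A(I)\ge y'/2\ge\ell/L$, contrary to our supposition. Hence every $p\in U$ satisfies

$$
\sum_W|\mathcal N(p,W)|\ge Ly'/2=8w\ell .
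$$

Fewer than $\ell/L$ nodes jump in $I$, and they contribute at most $\ell$ to this sum. Nodes that lie in fewer than $w$ of the sets contribute at most $5w\ell$. Each remaining node contributes at most $L$. So at least $\ell/L$ nodes $v$ have a constant rounded level on $I$ and lie in at least $w$ of the sets $\mathcal N(p,W)$.

For each such $v$,

$$
|G_v-G_p|\ge|\phi_v-\phi_p|\ge r/4\ge4\delta,\qquad G_v,G_p\ge1/2 .
$$

At the start of $I$, both nodes are therefore enabled, and their true levels differ by more than $\delta$. One of the pairs $(p,v)$ and $(v,p)$ is eligible in $I$. By Lemma 4, $p$ or $v$ is busy in $I$.

Thus either every member of $U$ is busy in $I$, or some $p\in U$ is not busy and at least $\ell/L$ other nodes are. In both cases $\mathcal A(I)\ge\ell/L$. This contradiction proves (9). ∎

**Proof of Lemma 2.** Apply Lemma 5 to each epoch of length $B\mu_ms$ in $[0,T]$, with $j=m$, $y=s$, $u=o$ and $\phi(x)=x-1$. Condition (i) holds because at most $s$ nodes are ever active. Condition (ii) holds with $v=o$. The total activity of these epochs is therefore at least $T/(B\mu_mL)$.

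Write $\Lambda=\Lambda(T)$. The levels have total variation at most $2\Lambda$, so there are at most $2\Lambda/\delta\le\Lambda/a$ jumps. In a steep step some node makes an offer, and so some offer is accepted. Hence there are at most $\Lambda/a$ steep steps. There are at most $2\Lambda/a$ pairs $(v,I)$ with $v$ busy in $I$. The total activity is thus at most $4\Lambda/a$, and the lemma follows. ∎

**Proof of Theorem 1.** *Part (a).* The bounds on $z_i$ hold by construction. By (2),

$$
\sum_iz_i=\max\{D,\ 1-\varepsilon+D-\hat D\}.
$$

This lies in $[1-\varepsilon,1]$ by item 4 of Lemma 1.

*Part (b).* Let $T$ be a multiple of $B\mu_ms$ at which the source is on. Every transfer started before $T$ is settled by $T$. Write $\Lambda=\Lambda(T)$, and let $\Lambda_o$ be the part debited from the source. We first show that

$$
\Lambda_o\ge\delta\Lambda/4 .\tag{10}
$$

For a transfer settled at time $k+1$, let $\bar g_v=(g_v(k)+g_v(k+1))/2$. Telescoping $\frac12\sum_{v\ne o}g_v^2$, and using $\bar g_o=1$, gives

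$$
0\le\frac12\sum_{v\ne o}g_v(T)^2=\Lambda_o+\sum_{u\to v}\big(\text{credit}\cdot\bar g_v-\text{debit}\cdot\bar g_u\big)\le\Lambda_o-\sum_{u\to v}\text{debit}\cdot(\bar g_u-\bar g_v),
$$

where the sums over $u\to v$ run over all transfers.

Call a node *unsteady* on an interval if its level has total variation greater than $\delta/4$ there. If neither party to a transfer is unsteady on its interval, then $\bar g_u-\bar g_v\ge\delta/2$. For any transfer, $\bar g_u-\bar g_v\ge-1$.

For each kind, there are at most $8\Lambda/\delta$ pairs of a node and an interval on which it is unsteady. By Lemma 1, each such pair is involved in debits of at most $4a$. The transfers with an unsteady party therefore have total debit

$$
\Lambda'\le32a\nu\Lambda/\delta=\delta\Lambda/8 .
$$

It follows that $\Lambda_o\ge\frac\delta2(\Lambda-\Lambda')-\Lambda'\ge\delta\Lambda/4$, which is (10).

Next we account for the permits issued by the source.

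- At most $s$ are held by other nodes at time $T$.
- Payments use at most $D(T)/\tau+sa\le3s/\varepsilon+s$, because only a payment that activates a node can be partly wasted.
- Epoch transfers lose at most $\eta\Lambda+2s^2\kappa T/B$, because there are at most $2T/B$ epochs, each with at most $s^2$ eligible pairs.

Combining these bounds with (10), $\eta=\delta/8$ and $\varepsilon\le1/2$ gives

$$
\frac{\delta\Lambda}8\le\frac{4s}\varepsilon+\frac{2s^2\kappa T}B .
$$

By Lemma 2, the left side is at least $\delta aT/(32B\mu_mL)$. By (6), the last term is at most half of that quantity. Hence

$$
T\le\frac{256\mu_mL}{\delta a}\cdot\frac{Bs}\varepsilon .
$$

The source is off at the first multiple of $B\mu_ms$ beyond this bound, and it stays off. Finally, (1) gives

$$
\log\frac{257\mu_mL}{\delta a}=O\big(q+m\log(1/\delta)\big)=O(h^{2/3}\log h).
$$

This proves part (b) for a suitable $c_0$. ∎

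**Proof of Corollary 1.** The claims on constraints and balance follow from Theorem 1. By convexity, (3) holds for every $c\in[0,c_i]$. Once $z_o=0$, summing (3) with $c=z_i$ gives

$$
\mathcal L_{\mathbf b'}(\mathbf x(k),\lambda^*)\le\mathcal L_{\mathbf b'}(\mathbf x^*,\lambda^*)+\theta\Delta .
$$

The point $\mathbf x^*$ minimizes $\mathcal L_{\mathbf b'}(\cdot,\lambda^*)$ over the local constraints, since changing the demand only adds a constant. Weak duality then gives $\mathcal L_{\mathbf b'}(\mathbf x^*,\lambda^*)\le f^*(\mathbf b')$. ∎

### C. Proofs of Results in Section III

**Proof of Theorem 2.** The capacities $2/s$ satisfy Assumption 2 whenever $4\le s\le n$. We claim that every column of $\mathbf S(k)$ satisfies

$$
1-\varepsilon\le\sum_iS_{ij}(k)\le1,\qquad \sum_iS_{ij}(k)^2\le\min\Big\{1,\ \frac4n+\frac{4BM(k/B)}{\varepsilon k}\Big\}.\tag{11}
$$

If no $s$ is selected, then $\mathbf S(k)$ is the identity and $4BM(4)/\varepsilon>k$, so (11) holds.

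Otherwise Theorem 1 gives the bounds on the column sum and shows that all entries lie in $[0,2/s]$. The sum of their squares is thus at most $2/s$. By maximality of $s$, either $2s>n$ or $2BsM(2s)/\varepsilon>k$. Since $2s\le sM(s)\le k/B$, we have $M(2s)\le M(k/B)$, and (11) follows.

At the saddle point, $f_i'(x_i^*)=-\lambda^*$ for every $i$. Smoothness and weak duality therefore give

$$
\Gamma(k)\le\mathcal L_{\mathbf b'}(\mathbf x(k),\lambda^*)-\mathcal L_{\mathbf b'}(\mathbf x^*,\lambda^*)\le\frac H2\|\mathbf x(k)-\mathbf x^*\|^2 .\tag{12}
$$

The matrix $\mathbf S(k)$ does not depend on $\boldsymbol\xi$. Since the $\xi_j$ are uncorrelated with mean zero,

$$
\mathbb E\|\mathbf S(k)\boldsymbol\xi\|^2\le\sigma^2\sum_{i,j}S_{ij}(k)^2,\qquad \mathbb E[u(k)^2]\le\sigma^2\sum_j\Big(1-\sum_iS_{ij}(k)\Big)^2 .
$$

Substituting (11) proves the theorem. ∎

**Proof of Theorem 3.** Inequality (12) holds for every realization of the demands. Apply the preceding variance calculation to (5), using (11) with tolerance $\varepsilon_t$ for the term of age $t$. Each $t\le8B$ contributes at most $2$ to the bracket below, and we obtain

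$$
\frac{\mathbb E[\Gamma(k)+u(k)^2]}n\le(H+1)\sigma^2\Big[2(8B+1)+\sum_{8B<t<nB}\Big(\frac4n+\big(4M(n)+1\big)(B/t)^{2/3}\Big)\Big].
$$

Since $\sum_{t=1}^{nB}(B/t)^{2/3}\le3Bn^{1/3}$, the bracket is $O(Bn^{1/3}M(n))$. ∎
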